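\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eua}{\epsilon_{\textup{unif-alg}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{More data provably cannot rescue uniform convergence\\ in deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Kolter observed that, on one fixed task, generalization bounds for deep networks can grow with the training set size $m$ while the test error falls. Proofs that uniform convergence fails for trained models have not reached this situation: they treat models with at most one hidden layer, on a distribution that is redesigned for each $m$. We construct a \emph{single} noiseless distribution on which a network of \emph{any} depth, width and activation has test error tending to zero, while its tightest algorithm-dependent uniform convergence bound is nearly vacuous for all large $m$. We assume only that the network fits its training set and that its first layer has an elementary symmetry. The symmetry holds throughout SGD or Adam training when that layer starts at zero, and at every stationary point of training with weight decay. The test error is $O(\log\log m/\log m)$, and we prove that this is optimal, up to powers of $\log\log m$, for a guarantee that holds regardless of architecture. For minimum-norm ReLU networks of any depth, a second distribution gives test error $\Theta(m^{-\beta})$ for any prescribed $\beta\in(0,1)$. There, norm-based bounds grow polynomially, and the tightest uniform convergence bound rises from nearly $0$ to nearly $1$.
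\end{abstract}

\section{Introduction}

Deep networks generalize even when they are large enough to fit random labels \citep{zhang17}. A standard way to account for this is to identify a small class that contains the trained network, for instance a norm ball \citep{bartlett17,neyshabur18}, and to prove uniform convergence over that class. \citet{nk19} gave two reasons to distrust this program. The first was experimental. On MNIST, as the number $m$ of examples grows, the test error of a deep ReLU network falls like $m^{-0.43}$ while its norm-based bounds \emph{increase}. The second was a theorem. For certain learners, uniform convergence is nearly vacuous even over the smallest class that contains their typical outputs.

The theorem and the experiment concern different situations. The experiment trains all layers of a deep network, whereas the theorem is about predictors that are linear in their trained weights. More importantly, the experiment holds the task fixed and adds data, whereas the theorem fixes $m$ and then builds a task for it. Once that task is held fixed and enough data are added, uniform convergence holds again. So the known failures could be transient, and could be peculiar to models simple enough to solve. The question raised by the experiment has remained:

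\begin{quote}
\emph{Can a deep network learn one fixed, noiseless task arbitrarily well, while every uniform convergence bound stays nearly vacuous no matter how much data it is given?}
\end{quote}

We prove that it can. The apparent obstacle is that the function learned by a deep network has no usable description, so that we can neither bound its test error nor locate its mistakes. We avoid describing it. Gradient methods leave the first layer unable to distinguish certain pairs of inputs, and which pairs these are can be read off the training set. We design the distribution so that most test inputs are indistinguishable from a training input with the \emph{same} label, while most of a second, perfectly typical dataset is indistinguishable from training inputs with the \emph{opposite} label. Fitting the training set then forces both good generalization and the failure of uniform convergence, whatever the later layers compute.

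\subparagraph{Our results in more detail.}
Start from any finite labelled dataset and any $\epsilon>0$. We perturb each input by at most $\epsilon$ along additional coordinates, and give the opposite label to a rare subpopulation of mass at most $\epsilon$. The label remains a function of the input, and every sample is linearly separable. The resulting distribution depends neither on $m$ nor on the network.

Our main result, Theorem~\ref{thm:main}, applies to every network that fits the sample and has the first-layer symmetry of Section~\ref{sec:tied}. Its test error is $O(\log\log m/\log m)$, its tightest uniform convergence bound is at least $1-\epsilon-o(1)$, and the ratio of its Lipschitz constant to its margin grows at least linearly in $m$.

The logarithmic rate is the price of assuming nothing about the later layers. Theorem~\ref{thm:converse} shows that on \emph{any} noiseless distribution where all such learners have test error $O(1/(\log m\,(\log\log m)^2))$, uniform convergence holds for all of them.

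Faster rates become possible once the implicit bias is known. For minimum-norm networks of any depth, Theorem~\ref{thm:minnorm} gives a fixed distribution with any prescribed learning curve $m^{-\beta}$, $0<\beta<1$. On it, the tightest bound is at most $\epsilon$ at a moderate sample size and then climbs to $1-\epsilon-o(1)$. Thus growth with $m$ need not be a defect of a particular bound. Moreover, the training and test margins have asymptotically the same distribution. This establishes a point argued in \citep[Appendix C]{nk19}: uniform convergence can fail without ``pseudo-overfitting'', that is, without inflated outputs at typical training points.

\subsection{Related Work}

\subparagraph{Failures of uniform convergence.}
The lower bound of \citep{nk19} was extended to interpolating linear regression by \citet{negrea20} and \citet{zhou20}. \citet{bartlettlong21} and \citet{gastpar24} limit other kinds of bounds. The closest result for neural networks is that of \citet{glasgow23}. They prove both generalization and failure of uniform convergence for near-max-margin two-layer networks with activation $\max(0,z)^r$, $1<r<2$, when the sample size lies in a window determined by the dimension and the noise level. In all of these results the distribution is chosen according to the sample size. The ReLU example on two spheres in \citep{nk19} is empirical, and weakens for large $m$; \citet{bachmann21} trace it to the output bias. For linear regression with label noise, one covariance operator can allow benign overfitting at all large sample sizes \citep{bartlett20}, and label noise also forces kernel norms to grow with $m$ \citep{belkin18}. We know of no earlier proof of generalization together with failure of uniform convergence for trained networks with more than one hidden layer, or for a fixed noiseless classification task as $m\to\infty$.

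\subparagraph{Ideas that we build on.}
We use the definition of the tightest bound from \citep{nk19}, and their device of a bad dataset with the same law as the training set. It is well known that gradient updates keep first-layer weights in the span of the data \citep{warmuth05,wadia21}. Making two inputs with different labels collide in feature space is an idea from data poisoning \citep{shafahi18}; here the collisions occur in an honest sample. Our rare examples are inspired by work on long tails \citep{feldman20} and on the memorization of irrelevant features \citep{brown21,feldman25}, and our test error estimates are missing-mass calculations in the style of \citet{good53}.

\section{Inputs that training cannot tell apart}
\label{sec:tied}

\textbf{Setup and notation.}
Inputs lie in $\R^d\oplus\ell_2(\I)$, where $\I$ is a countable set of \emph{extra coordinates}, and labels lie in $\{-1,+1\}$. A network is any function
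\[
h(x)=F_\theta(Wx),
\]
where the first layer $W$ is a bounded linear map into some $\R^p$ and $F_\theta:\R^p\to\R$ is arbitrary. We write $w_a\in\R^p$ for the column of $W$ at $a\in\I$. Infinitely many coordinates are needed to keep one architecture overparameterized at every $m$: a fixed ReLU architecture with finitely many inputs has finite VC dimension. Throughout, $\log$ has base $2$, and hypotheses and learners are measurable.

Fix a training set $S=((x_i,y_i))_{i\le m}$. An extra coordinate is \emph{unseen} if it is zero in every $x_i$. Two seen extra coordinates are \emph{twins} if they are equal to each other in every $x_i$. Each class of twins is finite, since the inputs are square summable.

\begin{definition}
We write $x\equiv_S x'$ if $x$ and $x'$ have the same component in $\R^d$ and the same sum over every class of twins. A hypothesis $h$ is \textbf{tied} to $S$ if $h(x)=h(x')$ whenever $x\equiv_S x'$.
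\end{definition}

A tied hypothesis ignores features that never occurred, and treats alike features that always occurred together. The next proposition, proved in Appendix~\ref{app:lemmas}, lists ways of obtaining one. The training loss may be any function of $\theta$ and of $Wx_1,\dots,Wx_m$.

\begin{proposition}
\label{prop:tied}
The hypothesis $h$ is tied to $S$ in each of the following cases.
\begin{enumerate}
\item[(a)] It is a network obtained by any number of steps of gradient descent, SGD or Adam, with or without momentum and weight decay, from an initialization with $w_a=0$ for $a\in\I$. All other initial weights are arbitrary.
\item[(b)] It is a stationary point of the training loss plus $\lambda\|W\|_F^2$, with $\lambda>0$.
\item[(c)] Its parameters are a limit point of the normalized iterates of gradient descent or SGD, from any initialization, along which the parameter norm diverges.
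\item[(d)] It depends on $x$ only through the projection $\Pi_Sx$ onto the span of $x_1,\dots,x_m$.
\end{enumerate}
\end{proposition}

Case (c) is the usual description of unregularized training of homogeneous networks, such as ReLU networks without biases, on the cross-entropy loss \citep{lyu20}.

\section{Provable failure on a single distribution}
\label{sec:failure}

\subparagraph{Preliminaries.}
For $\gamma>0$, the ramp loss of a prediction $y'$ is $\min\{1,\max\{0,1-yy'/\gamma\}\}$. For $\gamma=0$ we use the 0-1 loss $\mathbf 1[yy'\le0]$. With $\gamma$ fixed, $\LL_\D(h)$ is the expected loss under a distribution $\D$, and $\hat\LL_S(h)$ is the average loss on $S$. A learner maps $S$ to $h_S$, with its internal randomness fixed. It \emph{fits} if $\hat\LL_S(h_S)=0$ for almost every $S$, and it is \emph{tied} if $h_S$ is always tied to $S$.

\begin{definition}[\citep{nk19}]
The \textbf{tightest algorithm-dependent uniform convergence bound} is
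\[
\eua(m,\delta)=\inf_{\mathcal S}\ \sup_{S,S'\in\mathcal S}\ \bigl|\LL_\D(h_S)-\hat\LL_{S'}(h_S)\bigr|,
\]
where $\mathcal S$ ranges over sets of samples with $\D^m(\mathcal S)\ge1-\delta$.
\end{definition}

Let $\C\subset\R^d$ be any set of $N<\infty$ base points, with labels $y_c$.

\begin{definition}
A distribution $\D$ is an \textbf{$\epsilon$-perturbation} of $\C$ if the following hold. The input is $c+\xi$, with $c$ uniform on $\C$, $\xi\in\ell_2(\I)$ and $\|\xi\|\le\epsilon$. The label is a function of the input, and equals $y_c$ with probability at least $1-\epsilon$. Every finite sample is linearly separable.
\end{definition}

The last condition means that fitting asks very little of the architecture. A linear model suffices, as does a ReLU network of any depth and width at least two.

\subparagraph{The key idea.}
Think of the extra coordinates $e_1,e_2,\dots$ as words from a very large vocabulary, and consider three kinds of examples built on a base point $c$, with a small amplitude $a$:
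\[
\underbrace{(c+a\,e_J,\ y_c)}_{\text{common}},\qquad
\underbrace{(c,\ y_c)}_{\text{stem}},\qquad
\underbrace{\Bigl(c+\frac an\sum_{r=1}^n e_{A_r},\ -y_c\Bigr)}_{\text{exception}}.
\]
The words $J,A_1,\dots,A_n$ are random, and the last two kinds are rare. The word of a fresh common example is almost always unseen. That example is then equivalent to the stem, so it is classified correctly. On the other hand, the words of an exception in $S$ are twins. Hence each of the $n$ common inputs $c+a\,e_{A_r}$ is equivalent to the exception, and is misclassified. These inputs have negligible total probability. Yet $A_1,\dots,A_n$ are independent random words, so together they look exactly like a sample of common examples. Unpacking the exceptions therefore produces a bad dataset.

For a fixed vocabulary, both conclusions break down once $m$ is large enough to see all the words. We need infinitely many vocabularies, and we must prevent the test error from jumping each time one of them is exhausted. To do this, we let different examples exhaust their vocabularies at different sample sizes.

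\subsection{Arbitrary networks}
\label{sec:main}

\textbf{Setup.}
A \emph{node} is a pair $v=(c,s)$, where $c\in\C$ and $s$ is a nonempty binary string. Its length $|v|$ is the length of $s$. A \emph{random step} from $v$ appends to $s$ either $|v|$ or $|v|+1$ fair bits, each option having probability $1/2$. The result is a \emph{child} of $v$. A node of length $t\ge2$ has exactly one parent, its prefix of length $\lfloor t/2\rfloor$. We write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. A \emph{random path} starts at a uniform node of length $1$ and takes random steps forever. It visits a given node of length $t$ with probability
\[
\pi_t=N^{-1}\,2^{-t}\,2^{-\lfloor\log t\rfloor}.
\]
Put $a_t=(\epsilon/2)4^{-t}$, $\kappa=\epsilon/8$ and $n_t=\lceil n_02^{\sqrt t}\rceil$, where $n_0\ge 1$ is so large that $\sum_{t\ge1}4/n_t\le\epsilon/2$. The extra coordinates are a \emph{word} $e_u$ for each node $u$, and a \emph{marker} $g_\omega$ for each tuple $\omega=(v,u_1,\dots,u_{n_{|v|}})$ consisting of a node and some of its children. For $v=(c,s)$ let
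\[
x_v=c+\sum_{u\preceq v}a_{\lfloor|u|/2\rfloor}\,e_u .
\]
The distribution $\D$ produces three kinds of examples. Below, $v=(c,s)$ has length $t$.
\begin{itemize}
\item With probability $\kappa\pi_t/t$, the \emph{stem} $(x_v,y_c)$.
\item With probability $2\pi_t/n_t$, an \emph{exception at $v$}. Take independent random steps $u_1,\dots,u_{n_t}$ from $v$, let $\omega=(v,u_1,\dots,u_{n_t})$, and output
\[
\Bigl(x_v+\frac{a_t}{n_t+1}\Bigl(g_\omega+\sum_{r=1}^{n_t}e_{u_r}\Bigr),\ -y_c\Bigr).
\]
\item With the remaining probability, a \emph{common} example $(\lim_k x_{v_k},\,y_c)$, where $(v_k)$ is a random path and $c$ is its base point.
\end{itemize}
The markers serve only to make the samples linearly separable.

\begin{theorem}
\label{thm:main}
For every $\C$ and $\epsilon\in(0,1/2)$, the distribution $\D$ is an $\epsilon$-perturbation of $\C$. For every $\gamma\ge0$ and every tied learner that fits, the following hold as $m\to\infty$.
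\begin{enumerate}
\item[(i)] $\E\,\LL_\D(h_S)=O(\log\log m/\log m)$.
\item[(ii)] $\eua(m,\delta)\ge1-\epsilon-o(1)$ for every $\delta<1/2$.
\item[(iii)] With probability $1-o(1)$, the Lipschitz constant of $h_S$ is at least $2\gamma m$.
\end{enumerate}
The $O(\cdot)$ and $o(1)$ terms do not depend on the learner or on $\gamma$.
\end{theorem}

In particular, the architecture and the hyperparameters may change with $m$. For a ReLU network with weight matrices $W_k$ and $\gamma>0$, part (iii) shows that the factor $\prod_k\|W_k\|_2/(\gamma\sqrt m)$ in the bounds of \citep{bartlett17,neyshabur18} is at least $2\sqrt m$.

\subparagraph{Proof outline.}
Let $\tau=\log m$. A node much shorter than $\tau$ has its stem in $S$, and a node much longer than $\tau$ is unseen. Lengths roughly double along a path, so only an $O(\log\tau/\tau)$ fraction of paths visit a length that is in neither range. Every other common example is equivalent to a training stem. For (ii), most paths step from a node $v$ at which $S$ has many exceptions directly to a child so long that the words of these exceptions hardly ever recur in $S$. The probabilities are set so that these exceptions contain about twice as many words as there are common examples passing through $v$. We draw a second sample and reroute its paths through those words. This leaves its law unchanged and makes it almost entirely misclassified. The full proof is in Appendix~\ref{app:main}.

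\subparagraph{Why a logarithmic rate?}
One might expect a better construction to improve (i). The next theorem, proved in Appendix~\ref{app:converse}, shows that there is almost no room. It already applies to the learners in case (d) of Proposition~\ref{prop:tied}.

\begin{theorem}
\label{thm:converse}
Let $\D$ be any distribution with inputs in a separable Hilbert space and with labels determined by the inputs. Suppose that every learner that fits, and whose predictions depend only on $S$ and $\Pi_Sx$, has expected 0-1 test error at most $\rho(m)$, where $\sum_j\rho(2^j)<\infty$. Then $\D$ is concentrated on a countable set, and every learner that fits has $\eua(m,\delta)\to0$ for all $\delta>0$.
\end{theorem}

\subsection{Minimum-norm networks}
\label{sec:minnorm}

A \emph{minimum-norm network} is a solution of
\begin{equation}
\label{eq:minnorm}
\text{minimize }\ \|W\|_F^2+R(\theta)\qquad\text{subject to }\ y_iF_\theta(Wx_i)\ge1\ \text{ for all }i,
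\end{equation}
where the family $F_\theta$ and the penalty $R$ are arbitrary, as long as a solution exists. The main example is a ReLU network of any depth and width at least two, with $R$ the sum of the squares of the remaining weights. Up to scaling, problem \eqref{eq:minnorm} describes the global minimizers of homogeneous networks as the weight decay vanishes \citep{wei19}, and the limit of unregularized gradient descent on linear models \citep{soudry18}.

\textbf{Setup.}
Fix $\beta\in(0,1)$ and $\epsilon,\delta\in(0,1/2)$, and let $m_0=\lceil(2N/\epsilon)\ln(2N/\delta)\rceil$. For \emph{levels} $k\ge1$, choose
\[
q_k\propto k^{-1/(1-\beta)}\qquad\text{with}\qquad\sum_kq_k=\min\Bigl\{\frac\epsilon2,\frac{\delta}{2m_0}\Bigr\},
\]
and put $n_k=\lceil1/q_k\rceil$ and $b_k=q_k/(n_k+1)$. For each $c\in\C$, the extra coordinates are a tag $e_c$, markers $g_{c,k}$, and words $e_{c,k,j}$ with $1\le j\le n_k^3$. Write $x_c=c+(\epsilon/2)e_c$. To sample from $\D$, draw $c$ uniformly and output one of the following, with all word indices independent and uniform.
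\begin{itemize}
\item With probability $\epsilon/2$, the \emph{stem} $(x_c,y_c)$.
\item With probability $q_k/2$, the \emph{plain exception} $(x_c+b_kg_{c,k},\,-y_c)$.
\item With probability $q_k/2$, a \emph{cluttered exception} $\bigl(x_c+b_k(g_{c,k}+\sum_{r\le n_k}e_{c,k,A_r}),\,-y_c\bigr)$.
\item With the remaining probability, a \emph{common} example $\bigl(x_c+\sum_kq_ke_{c,k,J_k},\,y_c\bigr)$.
\end{itemize}
The levels form a long tail of rare subpopulations. Each is identified by its marker, and the words are irrelevant clutter.

\begin{theorem}
\label{thm:minnorm}
This distribution is an $\epsilon$-perturbation of $\C$. For every $\gamma\in[0,1]$ and every learner that outputs a minimum-norm network, the following hold.
\begin{enumerate}
\item[(i)] $\E\,\LL_\D(h_S)=\Theta(m^{-\beta})$.
\item[(ii)] $\eua(m_0,\delta)\le\epsilon$, but $\eua(m,\delta)\ge1-\epsilon-o(1)$ as $m\to\infty$.
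\item[(iii)] With probability $1-o(1)$, the Lipschitz constant of $h_S$ is at least $2m$.
\item[(iv)] The total variation distance between the distributions of the margin $yh_S(x)$ on $S$ and under $\D$ tends to zero in expectation.
\end{enumerate}
\end{theorem}

\subparagraph{Proof outline.}
Once the plain exception of a level has been observed, the words of that level are not needed for fitting, and a minimum-norm network gives them weight exactly zero. The test error is then essentially the mass of the unobserved subpopulations. However, for every large $m$ some subpopulations have been observed exactly once, and with clutter. The network cannot tell their markers from their words, and one such example per base point supplies a whole bad dataset. More data repairs each of these mistakes, but also reaches further into the tail and creates new ones. See Appendix~\ref{app:minnorm}.

\begin{remark}
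The bound $\eua$ is two-sided. For a learner with small test error, one-sided bounds tailored to one distribution cannot be ruled out \citep{zhou20}. Following \citep{glasgow23}, one may require validity on more than one distribution, and here two suffice. After negating all labels, $h_S$ has 0-1 test error $1-o(1)$, and error at most $\epsilon+o(1)$ on our bad dataset. Hence, over any class that contains $h_S$ with high probability, a one-sided bound that is also valid for the negated distribution is nearly vacuous.
\end{remark}

\begin{remark}
Generalization in Theorem~\ref{thm:main} has a simple explanation of a different kind. Count the indices $i$ for which $x_i$ is not equivalent, relative to the other $m-1$ examples, to one of them with the same label. By exchangeability, the expected fraction of such indices bounds the expected test error of every tied learner that fits $m-1$ examples. This holds for every distribution, and our proof shows that for the distribution of Section~\ref{sec:main} it tends to zero.
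\end{remark}

\section{Conclusion and Future Work}

The failure of uniform convergence is not confined to shallow models, nor to a window of sample sizes. On one noiseless task, networks of every depth can learn while the tightest bound remains nearly vacuous forever. For minimum-norm networks, adding data can turn an accurate bound into a nearly vacuous one. The cause is the memorization of rare examples together with their irrelevant features.

Our distributions are constructed, and we do not claim that this mechanism is the one at work on MNIST. We use an exact fit, whereas the experiments in \citep{nk19} stop at $99\%$. Proposition~\ref{prop:tied} does not cover finite-time training from a generic initialization of the extra columns. For SGD, one can handle any given initialization by placing the extra coordinates in the kernel of its first layer, but the distribution then depends on that initialization. Removing this dependence, and proving the power law of Theorem~\ref{thm:minnorm} for gradient descent on deep networks, are natural next problems.

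\appendix

\section{Basic Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Proposition~\ref{prop:tied}]
Call $W$ \emph{tied} if its unseen columns are zero and its twin columns are equal. If $W$ is tied and $x\equiv_Sx'$, then summing class by class gives $W(x-x')=0$, so the network is tied. Any $W$ whose rows lie in the span of the training inputs is tied. Applying this to a matrix whose rows form a basis of that span proves (d).

The loss depends on $W$ only through the vectors $Wx_i$. Its gradient in $W$, on any minibatch, therefore has the form $\sum_i\zeta_ix_i^\top$ with $\zeta_i\in\R^p$. The same is true of the subgradients used at nondifferentiable points. So unseen columns receive zero gradient, and twin columns receive equal gradients. Each optimizer in (a) updates all columns by the same rule, and leaves a zero column at zero when all its gradients vanish. Induction on the steps proves (a).

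At a stationary point in (b), $W=-(2\lambda)^{-1}\sum_i\zeta_ix_i^\top$ has its rows in the span. In (c), each iterate differs from the initial first layer by a matrix with rows in the span. The initial term vanishes after normalization, and the span is closed.
\end{proof}

The next lemma is the bad-dataset argument of \citep{nk19}, stated for couplings.

\begin{lemma}
\label{lem:ghost}
Suppose that for each $m$ there are jointly distributed samples $S,S'$, each with law $\D^m$, such that with probability $1-o(1)$ we have $\LL_\D(h_S)\le o(1)$ and $\hat\LL_{S'}(h_S)\ge1-\epsilon-o(1)$. Then $\eua(m,\delta)\ge1-\epsilon-o(1)$ for every $\delta<1/2$.
\end{lemma}

\begin{proof}
If $\D^m(\mathcal S)\ge1-\delta$, then both samples lie in $\mathcal S$ with probability at least $1-2\delta>0$. For all large $m$, independently of $\mathcal S$, this event meets the event in the hypothesis. A pair $(S,S')$ in the intersection gives the bound.
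\end{proof}

\section{Proof for Theorem~\ref{thm:main}}
\label{app:main}

Let $\tau=\log m$. Constants depend only on $N$ and $\epsilon$, and $m$ is assumed large.

A random path visits some node of length $t$ with probability
\begin{equation}
\label{eq:length}
N2^t\pi_t=2^{-\lfloor\log t\rfloor}\le2/t .
\end{equation}
So the stems have total mass at most $\sum_t2\kappa/t^2\le\epsilon/2$, and the exceptions at most $\sum_t4/(tn_t)\le\epsilon/2$. Hence $\D$ is well defined, and common examples have mass at least $1-\epsilon$. The extra part of every input has norm at most $\sum_{t\ge0}a_t<\epsilon$. The label is determined by the base point and by whether a marker is present.

To separate a finite sample linearly, put weight $y_c/a_0$ on the two words of length $1$ belonging to $c$. For each exception in the sample, at a node $(c,s)$ of length $t$, put weight $-2y_c(n_t+1)/a_t$ on its marker. Every margin is then $1$. Thus $\D$ is an $\epsilon$-perturbation of $\C$.

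We record two facts about the words that occur in an example.

\begin{lemma}
\label{lem:words}
An example that contains the word of a node also contains the words of all its ancestors. For a node $u$ of length $t$, the expected number of occurrences of $e_u$ in one example, counted with multiplicity, is at most $4\pi_t$.
\end{lemma}

\begin{proof}
The first claim holds by construction. For the second, common examples contribute at most $\pi_t$. Lengths at least double along a path, so stems at nodes $v\succeq u$ contribute at most $\kappa\pi_t\sum_{j\ge0}2^{-j}=2\kappa\pi_t$. Exceptions at nodes $v\succeq u$ contribute at most $\pi_t\sum_{t'}2/n_{t'}\le\epsilon\pi_t/4$. If $u$ has a parent, of length $t'$, then exceptions at the parent contribute $(2\pi_{t'}/n_{t'})\cdot n_{t'}\cdot(\pi_t/\pi_{t'})=2\pi_t$. The total is at most $(3+\epsilon/2)\pi_t$.
\end{proof}

We now bound the test error. Call $(x,y)$ \emph{covered} by $S$ if $x\equiv_Sx_i$ and $y=y_i$ for some $i$. A tied hypothesis that fits $S$ has zero loss on covered examples, so the next lemma implies part (i).

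\begin{lemma}
\label{lem:gen}
An example drawn independently of $S$ is covered with probability $1-O(\log\tau/\tau)$.
\end{lemma}

\begin{proof}
Let $t^*$ be the largest $t$ with $m\pi_t\ge1$, so that $\tau-O(\log\tau)\le t^*\le\tau$. Since $\pi_{t+1}\le\pi_t/2$,
\[
m\pi_t\ge2^{t^*-t}\quad(t\le t^*),\qquad\qquad m\pi_t\le2^{t^*+1-t}\quad(t>t^*).
\]
A given stem of length $t\le t^*-2\log\tau$ is therefore absent from $S$ with probability at most $\exp(-\kappa m\pi_t/t)\le e^{-\kappa\tau}$. We treat the three kinds of test example in turn.

\emph{Common examples.} Let $v$ be the last node of the path with length at most $t^*$, and let $u$ be the next node. Suppose that the stem $x_v$ is in $S$ and that $e_u$ is unseen. By Lemma~\ref{lem:words}, all later words of the path are unseen as well, so the test input is equivalent to $x_v$ and is covered. By \eqref{eq:length} and Lemma~\ref{lem:words}, this fails with probability at most
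\[
e^{-\kappa\tau}+\sum_{t^*-2\log\tau<t\le t^*}\frac2t+\sum_{t>t^*}\frac2t\cdot4m\pi_t=O\Bigl(\frac{\log\tau}{\tau}\Bigr).
\]

\emph{Stems.} A stem is covered if it belongs to $S$. The probability of drawing one that does not is at most $e^{-\kappa\tau}+\sum_{t>t^*-2\log\tau}2\kappa/t^2=O(1/\tau)$.

\emph{Exceptions.} Each child of a node of length $t$ is chosen with probability at least $2^{-t-2}$. So each particular exception at such a node has probability at least
\[
(2\pi_t/n_t)\,2^{-(t+2)n_t}\ge2^{-Btn_t}
\]
for a constant $B\ge1$. Let $T$ be the least $t$ with $Btn_t>\tau/2$. Then $n_{T-1}\le\tau$, so $\sqrt T=O(\log\tau)$. A particular exception with $t<T$ has probability at least $m^{-1/2}$, and is absent from $S$ with probability at most $e^{-\sqrt m}$. Since $\sum_{t\ge T}2^{-\sqrt t}=O(\sqrt T\,2^{-\sqrt T})$, the remaining exceptions have total mass at most
\[
\sum_{t\ge T}\frac4{tn_t}=O\Bigl(\frac{\sqrt T}{Tn_T}\Bigr)=O\Bigl(\frac{\log\tau}{\tau}\Bigr).\qedhere
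\]
\end{proof}

Next we build the bad dataset. Call $(x,y)$ \emph{trapped} by $S$ if $x\equiv_Sx_i$ and $y=-y_i$ for some $i$. A tied hypothesis that fits $S$ has loss $1$ on trapped examples.

\begin{lemma}
\label{lem:trap}
There are jointly distributed samples $S,S'$, each with law $\D^m$, such that the expected fraction of examples in $S'$ that are common and not trapped by $S$ tends to zero.
\end{lemma}

\begin{proof}
Let $\eta=\tau^{-1/4}$. The \emph{pivot} of a common example is the first node on its path with length at least $(\frac12+\eta)\tau$.

Draw $S$ and $S''$ independently from $\D^m$. For each node $v$, go through the exceptions at $v$ in $S$ in order, and concatenate their lists $u_1,u_2,\dots$ into one list $\Lambda_v$. Obtain $S'$ from $S''$ as follows. Consider the $r$th common example of $S''$ with pivot $v$. If $\Lambda_v$ has at least $r$ entries, replace the part of its path after $v$ by the $r$th entry of $\Lambda_v$, followed by fresh random steps. Leave everything else unchanged.

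\emph{The law of $S'$.} Condition on which examples of $S$ are exceptions at which nodes. Condition also on the non-common examples of $S''$, and on its common examples up to their pivots. The entries of all the lists $\Lambda_v$ are then independent random steps from the respective nodes $v$, and no entry is used twice. So the paths of $S'$ continue from their pivots independently and with the correct law. Hence $S'\sim\D^m$.

Now fix $j$, and condition on the event that example $j$ of $S''$ is common with pivot $v$. Write $t=|v|$. The parent of $v$ is shorter than $(\frac12+\eta)\tau$, so $t\le(1+2\eta)\tau+1$. By \eqref{eq:length}, pivots with $t>(1-\eta)\tau$ have total probability $O(\eta)$. We may therefore assume that
\[
(\tfrac12+\eta)\tau\le t\le(1-\eta)\tau .
\]
Then $n_t=O(2^{\sqrt\tau})$ and $m\pi_t\ge2^{\eta\tau}/(N\tau)$. As $\eta\tau=\tau^{3/4}$, we have $m\pi_t/n_t\to\infty$ uniformly in $t$.

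\emph{The list is long enough.} The number of exceptions at $v$ in $S$ is binomial with mean $2m\pi_t/n_t$. The number of other common examples of $S''$ with pivot $v$ is binomial with mean at most $m\pi_t$. By Chebyshev's inequality, with probability $1-o(1)$ the list $\Lambda_v$ has at least $\frac32m\pi_t$ entries and there are at most $\frac54m\pi_t$ such other examples. Example $j$ then receives an entry $u$, supplied by some exception $x_i$ of $S$.

\emph{The children in that exception occur only once.} Let $M$ be the total number of occurrences in $S$ of words of children of $v$. The visiting probabilities of these children sum to $\pi_t$, so $\E M\le4m\pi_t$ by Lemma~\ref{lem:words}. Neither the index $i$ nor the number $M$ depends on which children were drawn in the exceptions at $v$. Given everything else in $S$ and $S''$, each of the $n_t$ children drawn in $x_i$ is thus a random step from $v$, and takes any given value with probability at most $2^{-t}$. The probability that one of them coincides with another occurrence in $S$, inside or outside $x_i$, is at most
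\[
n_t2^{-t}\,\E M\le4n_t\,2^{\tau-2t}\le4n_t\,2^{-2\eta\tau}=o(1).
\]

\emph{The example is trapped.} Suppose that there is no such coincidence. Then the marker of $x_i$ also occurs in no other example. This marker and the $n_t$ children's words equal $a_t/(n_t+1)$ in $x_i$ and zero elsewhere in $S$, so they are twins. By Lemma~\ref{lem:words}, an example containing a strict descendant of $u$ would contain $e_u$. Only $x_i$ contains $e_u$, and it contains no such descendant, so these descendants are all unseen. The $j$th input of $S'$ is $x_v+a_te_u$ plus unseen coordinates, and is therefore equivalent to $x_i$. Its label is $y_c$, while $y_i=-y_c$.
\end{proof}

By the law of large numbers, with probability $1-o(1)$ at least a $1-\epsilon-o(1)$ fraction of $S'$ is common. Lemmas~\ref{lem:gen} and~\ref{lem:trap}, together with Markov's inequality, now give the hypothesis of Lemma~\ref{lem:ghost}. This proves (ii). Being covered or trapped does not involve the learner, so all estimates are uniform over learners.

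For (iii), fix a node $v$ of length $t=\lceil\tau/2\rceil$. Both $m\kappa\pi_t/t$ and $m\pi_t/n_t$ tend to infinity. So with probability $1-o(1)$ the sample contains the stem $x_v$ and an exception at $v$. These inputs are at distance at most $a_t\le1/m$ and have opposite labels. A hypothesis that fits them has values differing by at least $2\gamma$. \qed

\section{Proof for Theorem~\ref{thm:converse}}
\label{app:converse}

Let $x_0,x_1,x_2,\dots$ be independent inputs, let $\Pi_m$ project onto the span of $x_1,\dots,x_m$, and put
\[
e(m)=\Pr\bigl[\Pi_mx_0\notin\{x_1,\dots,x_m\}\bigr].
\]
Consider the two learners that predict $y_i$ when $\Pi_Sx=x_i$, and otherwise predict always $+1$ or always $-1$. Both fit, and their expected errors sum to at least $e(m)$. Hence $e(m)\le2\rho(m)$, and $\sum_je(2^j)<\infty$. We show that this forces the sequence $\Pi_{2^j}x_0$ to stop changing unless $x_0$ is an atom.

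Fix $m$, let $n=2m$, and consider the indices $0,\dots,n$. Let $z_i$ be the projection of $x_i$ onto the span of the other $n$ inputs. Thus
\begin{equation}
\label{eq:proj}
\ip{x_i}{x_l}=\ip{z_i}{x_l}\quad(l\ne i),\qquad\qquad\ip{x_i}{z_i}=\|z_i\|^2 .
\end{equation}
Call $i$ a \emph{leaf} if $z_i\ne x_i$ and $z_i$ equals one of the other inputs. Leaves with the same $z_i$ form a \emph{family}. Call $i$ \emph{bad} if $z_i$ equals none of the other inputs; this has probability $e(n)$. If $i$ is neither bad nor a leaf, then the value $x_i$ is repeated among $x_0,\dots,x_n$.

\begin{lemma}
\label{lem:parent}
If $i$ is a leaf and $z_i=x_j$, then $j$ is not a leaf.
\end{lemma}

\begin{proof}
Otherwise $z_j=x_l$ for some $l$, with $\|x_l\|<\|x_j\|<\|x_i\|$. In particular $i,j,l$ are distinct. By \eqref{eq:proj},
\[
\|x_j\|^2=\ip{x_i}{x_j}=\ip{x_i}{x_l}=\ip{x_j}{x_l}=\|x_l\|^2,
\]
a contradiction.
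\end{proof}

\begin{lemma}
\label{lem:sibling}
Suppose that $0$ and some $i\in\{1,\dots,m\}$ are leaves in the same family, and that $\Pi_mx_0=x_l$ for some $l\in\{1,\dots,m\}$. Then $\Pi_mx_0=\Pi_nx_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:proj} and $z_0=z_i$, we have $\ip{x_0}{x_i}=\ip{z_0}{x_i}=\|z_0\|^2$. Also $\ip{x_0}{x_i}=\ip{\Pi_mx_0}{x_i}=\ip{x_l}{x_i}$. The last quantity equals $\|x_l\|^2$. This is clear if $l=i$, and otherwise
\[
\ip{x_l}{x_i}=\ip{x_l}{z_0}=\ip{x_l}{x_0}=\ip{x_l}{\Pi_mx_0}=\|x_l\|^2 .
\]
So $\Pi_mx_0$ and $\Pi_nx_0=z_0$ have the same norm. The first is a projection of the second, so they are equal.
\end{proof}

Let $p_1,p_2,\dots$ be the masses of the atoms of the input distribution. Almost surely, only atoms are repeated. By Lemma~\ref{lem:parent}, the number $G$ of families is at most the number of bad indices plus the number of repeated values. Therefore
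\[
\E G\le(n+1)e(n)+\sum_a\min\{1,(n+1)^2p_a^2\}.
\]
Let $E_m$ be the event that $0$ is a leaf whose family does not meet $\{1,\dots,m\}$. Permuting the indices uniformly at random does not change the law of the inputs. Under such a permutation, a family of size $g$ contains $0$ and avoids $\{1,\dots,m\}$ with probability at most $\frac{g}{n+1}2^{-(g-1)}\le\frac1{n+1}$. Hence
\[
\Pr[E_m]\le\frac{\E G}{n+1}\le e(n)+\sum_a\min\Bigl\{\frac1{n+1},\,(n+1)p_a^2\Bigr\}.
\]
Summed over $m=2^j$, the term belonging to atom $a$ gives $O(p_a)$. So $\sum_j\Pr[E_{2^j}]<\infty$.

By the Borel--Cantelli lemma, almost surely, for all large $m=2^j$ the event $E_m$ fails and $\Pi_mx_0\in\{x_1,\dots,x_m\}$. Suppose that $x_0$ is not an atom. Then almost surely it differs from every other $x_l$, so $0$ is a leaf for all large $j$. By Lemma~\ref{lem:sibling}, the sequence $\Pi_{2^j}x_0$ is eventually constant and equal to some $x_l$ with $l\ge1$. But almost surely $x_0$ lies in the closure of $\{x_1,x_2,\dots\}$, so $\Pi_mx_0\to x_0$. This gives $x_0=x_l$, a contradiction. Thus $x_0$ is almost surely an atom.

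Finally, fix $\eta>0$ and a finite set $A$ of atoms with mass at least $1-\eta$. Let $\mathcal S$ consist of the correctly labelled samples that the learner fits, that contain all of $A$, and that have at most a $2\eta$ fraction of their points outside $A$. Then $\D^m(\mathcal S)\to1$. For $S,S'\in\mathcal S$, the hypothesis $h_S$ has zero loss on $A$, so $\LL_\D(h_S)\le\eta$ and $\hat\LL_{S'}(h_S)\le2\eta$. Hence $\eua(m,\delta)\le2\eta$ for large $m$. \qed

\section{Proof for Theorem~\ref{thm:minnorm}}
\label{app:minnorm}

Constants depend only on $N,\beta,\epsilon,\delta$. Common examples have mass at least $1-\epsilon$, and the extra part of every input has norm at most $\epsilon/2+\sum_kq_k\le\epsilon$. Weights $2y_c/\epsilon$ on the tags and $-2y_c/b_k$ on the markers present separate any finite sample. As before, labels are determined by the inputs. So $\D$ is an $\epsilon$-perturbation of $\C$.

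Projecting the rows of $W$ onto the span of the training inputs preserves the constraints of \eqref{eq:minnorm}, and reduces $\|W\|_F$ unless it changes nothing. So in a minimum-norm network, unseen columns are zero and twin columns are equal. We will also use that, for every constant $s>0$,
\begin{equation}
\label{eq:missing}
\sum_kq_ke^{-smq_k}=\Theta(m^{-\beta}).
\end{equation}
Indeed, the terms with $k>m^{1-\beta}$ sum to $\Theta(m^{-\beta})$, and each other term is at most $1/(sm)$.

Call a word \emph{live} if it occurs in a cluttered exception of $S$ whose plain counterpart, with the same $c$ and $k$, is absent from $S$. Let $E$ be the event that $S$ contains every stem and that no common example of $S$ contains a live word. Let $\xi(S)$ be the probability that a fresh example is common and contains a live word.

\begin{lemma}
\label{lem:zero}
We have $\Pr[E^c]=O(m^{-\beta})$ and $\E\,\xi(S)=O(m^{-1-\beta})$. On $E$, the column of every word that is not live is zero.
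\end{lemma}

\begin{proof}
A common example and a cluttered exception of level $k$ share a word with probability at most $n_k/n_k^3\le q_k^2$. Take a union bound over ordered pairs of training examples and over levels, requiring that the other $m-2$ examples omit the relevant plain exception. For $m\ge4$, the probability that some common training example has a live word is at most
\[
\sum_km^2q_k^3\,e^{-(m-2)q_k/(2N)}=O\Bigl(\sum_kq_ke^{-mq_k/(8N)}\Bigr)=O(m^{-\beta}).
\]
The same computation with a single fresh example has one factor $m$ fewer, and bounds $\E\,\xi(S)$. Some stem is absent with probability at most $Ne^{-m\epsilon/(2N)}$.

On $E$, set the columns of all words that are not live to zero. The image under $W$ of a common training input becomes that of its stem, which is in $S$. The image of a cluttered exception whose plain counterpart is in $S$ becomes that of the counterpart, since no word of that base point and level is live. All other training images are unchanged. So every constraint still holds, and by minimality those columns were zero already.
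\end{proof}

\subparagraph{Test error and margins.}
Divide the examples into \emph{cells}. For each $c$, the stem and the common examples form one cell, represented by the stem. For each $(c,k)$, the exceptions form one cell, represented by the plain exception. Call an example \emph{regular} if its representative is in $S$ and it contains no live word. On $E$, Lemma~\ref{lem:zero} shows that a regular example has the same output and label as its representative, and so has margin at least $1$. The expected $\D$-mass of irregular examples is at most
\[
\E\,\xi(S)+e^{-m\epsilon/(2N)}+\sum_kq_ke^{-mq_k/(2N)}=O(m^{-\beta}).
\]
Adding $\Pr[E^c]$ gives the upper bound in (i).

For the lower bound, suppose that $S$ contains the stem of $c$ and no exception in the cell $(c,k)$. Then $g_{c,k}$ is unseen, so the plain exception of that cell has the same output as the stem and is misclassified. By \eqref{eq:missing},
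\[
\E\,\LL_\D(h_S)\ge\sum_k\frac{q_k}2\Bigl(1-\frac{q_k}N\Bigr)^m-e^{-m\epsilon/(2N)}=\Omega(m^{-\beta}).
\]

On $E$, the total variation distance in (iv) is at most the sum of three terms. They are the $\D$-mass of irregular examples, the fraction of irregular training examples, and the total variation distance between the true and empirical distributions of the cell. The first tends to zero in expectation, as just shown. On $E$, irregular training examples are exceptions whose representative is absent, so the second contributes at most $\sum_kq_ke^{-(m-1)q_k/(2N)}\to0$. The third has expectation at most $\sum\min\{2p,\sqrt{p/m}\}$, summed over the masses $p$ of the cells, which tends to zero by dominated convergence. This proves (iv).

\subparagraph{Uniform convergence holds at $m_0$.}
Let $\mathcal S$ consist of the samples of size $m_0$ that contain every stem and no exception. Its probability is at least
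\[
1-Ne^{-m_0\epsilon/(2N)}-m_0\sum_kq_k\ge1-\delta .
\]
For $S\in\mathcal S$ no word is live and $E$ holds, so $h_S$ has zero loss on all stems and common examples. Thus $\LL_\D(h_S)\le\epsilon/2$ and $\hat\LL_{S'}(h_S)=0$ for all $S,S'\in\mathcal S$. This proves the first half of (ii).

\subparagraph{Uniform convergence fails for large $m$.}
Let $K$ be the largest integer with $Q:=\sum_{k\ge K}q_k\ge(\ln m)/m$. Then $Q=\Theta((\ln m)/m)$ and $q_K=\Theta(Q^{1/\beta})$, so $mq_K\ln m\to0$. In particular, for large $m$ we have $n_k\ge m$ whenever $k\ge K$. With probability $1-o(1)$, the event $E$ and the following three events all hold.
\begin{itemize}
\item For each $c$, the sample has a cluttered exception of level at least $K$. This fails with probability at most $Ne^{-mQ/(2N)}$.
\item No two exceptions in $S$ have the same level $k\ge K$. This fails with probability at most $m^2Qq_K$.
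\item No exception of level at least $K$ repeats a word. This fails with probability at most $m\sum_{k\ge K}q_k\,n_k^2/n_k^3\le mQq_K$.
\end{itemize}
Let $z_c$ be the input of the first cluttered exception in $S$ with base point $c$ and level at least $K$, if there is one, and let $k_c$ be its level.

Draw $S''\sim\D^m$ independently of $S$. For each $j\le m$, if example $j$ of $S''$ is common with base point $c$ and $z_c$ exists, replace its word of level $k_c$ by the $j$th word of $z_c$. Call the result $S'$. Given the base points, kinds and levels of the examples in $S$, the words of the $z_c$ are independent and uniform, and each is used at most once. So $S'\sim\D^m$.

On the events above, the words of $z_c$ are distinct and live. They occur in no common training example, by $E$, and in no other exception. So they and the marker $g_{c,k_c}$ are twins, with a common column $w$. Suppose that example $j$ of $S''$ is common with base point $c$ and has no live word. By Lemma~\ref{lem:zero}, the corresponding input $x'_j$ of $S'$ satisfies
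\[
Wx'_j=Wx_c+q_{k_c}w=Wx_c+b_{k_c}(n_{k_c}+1)\,w=Wz_c .
\]
Hence $y_ch_S(x'_j)\le-1$, and its loss is $1$. The expected fraction of examples in $S''$ that are common and have a live word is $\E\,\xi(S)\to0$. So $\hat\LL_{S'}(h_S)\ge1-\epsilon-o(1)$ with probability $1-o(1)$. Part (i), Markov's inequality and Lemma~\ref{lem:ghost} complete the proof of (ii).

Finally, on the same events, the training inputs $z_c$ and $x_c$ have opposite labels and lie at distance at most $q_K\le1/m$. Their outputs differ by at least $2$, which proves (iii). \qed

\end{document}
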